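# Growing trial stepsizes accelerate the relaxed projection method with a two-step linesearch for smooth split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast the relaxed projection method with the two-step linesearch of Suantai et al. converges when the $k$th backtracking starts from a trial stepsize $\gamma_k\ge k$. We consider consistent split feasibility problems in Hilbert spaces whose level functions have $\nu$-Hölder gradients on bounded sets and whose two constraints are separately strictly feasible. For $\nu=1$, the constraint violation of the last iterate is $O(1/k)$. Under an error bound with exponent $\tau\in(0,1)$, the error is $O(k^{-\tau/(1-\tau)})$ if $\nu+\tau\ge1$. This is the square of the rate available with bounded stepsizes. If $\nu+\tau<1$, the error is $O((\log k/k)^{\tau/(2-\nu-2\tau)})$. Examples show that none of these exponents can be improved over this class of problems and trial stepsizes.

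## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex sets in real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem **(SFP)** of Censor and Elfving [9] is to

$$\text{find } x^*\in S:=\{x\in C: Ax\in Q\}.\tag{1.1}$$

We assume throughout that $S\neq\emptyset$.

The CQ-algorithm of Byrne [6] solves (1.1) by projecting onto $C$ and $Q$. When $C=\{c\le0\}$ and $Q=\{q\le0\}$ for convex functions $c$ and $q$, one can follow Fukushima [11] and project instead onto

$$C_k=\{x:c(x_k)+\langle\xi_k,x-x_k\rangle\le0\},\qquad Q_k=\{y:q(Ax_k)+\langle\zeta_k,y-Ax_k\rangle\le0\},\tag{1.2}$$

where $\xi_k\in\partial c(x_k)$ and $\zeta_k\in\partial q(Ax_k)$. With $F_k(x)=\frac12\|(I-P_{Q_k})Ax\|^2$, the relaxed CQ-algorithm of Yang [18] is

$$x_{k+1}=P_{C_k}(x_k-\alpha_k\nabla F_k(x_k)),\qquad 0<\alpha_k<2/\|A\|^2.\tag{1.3}$$

López et al. [13] gave an explicit stepsize that avoids $\|A\|$. Qu and Xiu [15] and Gibali et al. [12] used backtracking for the same purpose.

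**Algorithm 1.1.** Fix $\gamma>0$ and $\ell,\mu\in(0,1)$. Put

$$y_k=P_{C_k}(x_k-\alpha_k\nabla F_k(x_k)),\qquad x_{k+1}=P_{C_k}(x_k-\alpha_k\nabla F_k(y_k)),$$

where $\alpha_k$ is the first of $\gamma,\gamma\ell,\gamma\ell^2,\dots$ for which $\alpha_k\|\nabla F_k(x_k)-\nabla F_k(y_k)\|\le\mu\|x_k-y_k\|$.

Suantai, Kesornprom, Pholasa, Cho and Cholamjiak [16] proposed taking two consecutive steps and testing them together.

**Algorithm 1.2.** Fix $\gamma>0$, $\ell\in(0,1)$ and $\mu\in(0,\frac14)$. Put

$$y_k=P_{C_k}(x_k-\alpha_k\nabla F_k(x_k)),\qquad x_{k+1}=P_{C_k}(y_k-\alpha_k\nabla F_k(y_k)),\tag{1.4}$$

where $\alpha_k$ is the first of $\gamma,\gamma\ell,\gamma\ell^2,\dots$ for which

$$\alpha_k\max\{\|\nabla F_k(x_{k+1})-\nabla F_k(y_k)\|,\|\nabla F_k(y_k)-\nabla F_k(x_k)\|\}\le\mu(\|x_{k+1}-y_k\|+\|y_k-x_k\|).\tag{1.5}$$

They proved weak convergence, and their method outperformed (1.3) and Algorithm 1.1 in experiments. Yet their lower bound $\mu\ell/\|A\|^2$ for the accepted stepsize is well below what (1.3) permits. This suggests a question. *Is the test (1.5) only a substitute for $\|A\|$, or can the steps it accepts improve the order of convergence?*

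To state the answer, put $r(x)=\max\{c(x),q(Ax),0\}$ and consider the error bound

$$\operatorname{dist}(x_k,S)\le\kappa\, r(x_k)^\tau\quad\text{for all }k,\tag{1.6}$$

where $\kappa>0$ and $\tau\in(0,1]$. By the Łojasiewicz inequality, it holds for some $\tau$ along any bounded sequence when $c$ and $q$ are convex polynomials on Euclidean spaces.

The usual rate analysis of projection methods shows that $\operatorname{dist}(x_k,S)^2$ decreases by a multiple of $r(x_k)^2$. See Borwein, Li and Yao [5] and Borwein, Li and Tam [4, Proposition 3.2], and see [8, 17] for linear convergence of CQ-algorithms. That argument gives the third column below. We prove the fourth column for Algorithm 1.2 with $\gamma$ replaced by any $\gamma_k\ge k$. We assume that $\nabla c$ and $\nabla q$ are $\nu$-Hölder on bounded sets and that $c$ and $q\circ A$ each take a negative value.

| Assumptions | Quantity | Usual bound | This paper |
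|---|---|---|---|
| $\nu=1$ | residual $r$ | $O(k^{-1/2})$, best iterate | $O(k^{-1})$, last iterate |
| $\nu=1$, (1.6) with $\tau=1$ | iterations until $r\le\epsilon$ | $O(\kappa^2\log\frac1\epsilon)$ | $O(\kappa\log\frac1\epsilon)$ |
| (1.6) with $1-\nu\le\tau<1$ | distance to the limit | $O(k^{-\tau/(2-2\tau)})$ | $O(k^{-\tau/(1-\tau)})$ |
| (1.6) with $\tau<1-\nu$ | distance to the limit | $O(k^{-\tau/(2-2\tau)})$ | $O((\log k/k)^{\tau/(2-\nu-2\tau)})$ |

The same results hold for an arbitrary closed convex $C$ if it is projected onto exactly. We also obtain bounds for Algorithm 1.2 itself that are explicit in $\gamma\ge1$. The exponents and the threshold $\nu+\tau=1$ are sharp.

Other ways of accelerating projection methods are known. Circumcentered methods, for which one set is affine, converge linearly on certain tangential problems, while their general bounds under a linear error bound remain of order $\kappa^2$ [1, 2]. Fält and Giselsson [10] improve the local rate for smooth transversal sets by tuning relaxation parameters to the angle between them. One can also apply accelerated minimax methods [14] to $\max\{c,q\circ A\}$. Accordingly, our sharpness statements concern the method (1.4)–(1.5), not all first-order methods. We are not aware of an earlier proof that a linesearch of the above type improves the order of convergence of a relaxed CQ-algorithm.

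## 2. Preliminaries

We write $t_+=\max\{t,0\}$ and denote by $\omega_w(x_k)$ the set of weak cluster points of $\{x_k\}$. In this section, $K$ is a nonempty closed convex subset of a real Hilbert space $H$.

**Lemma 2.1.** [3] *For $x\in H$ and $z\in K$:*

1. $\langle x-P_Kx,z-P_Kx\rangle\le0$;
2. $\|P_Kx-z\|^2\le\|x-z\|^2-\|P_Kx-x\|^2$;
3. *$P_K$ and $I-P_K$ are nonexpansive.*

**Lemma 2.2.** [3, Chapter 5] *Suppose that $\|x_{k+1}-z\|\le\|x_k-z\|$ for all $z\in K$ and all $k$.*

1. *If $\omega_w(x_k)\subset K$, then $\{x_k\}$ converges weakly to a point of $K$.*
2. *If $\operatorname{dist}(x_k,K)\to0$, then $\{x_k\}$ converges strongly to some $x^*\in K$, and $\|x_k-x^*\|\le2\operatorname{dist}(x_k,K)$.*

The next lemma adapts classical facts about projection arcs (see [7]) to a starting point that may lie outside $K$.

**Lemma 2.3.** *Let $x\in H$, $\|n\|=1$ and $v=\operatorname{dist}(x,K)$. For $t\ge0$ put*

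$$y(t)=P_K(x-tn),\qquad \delta(t)=\|y(t)-x\|,\qquad \psi(t)=\langle n,x-y(t)\rangle+2v.$$

*Then:*

1. *$\delta$ and $\psi$ are nondecreasing, $\psi\ge v$, and $v\le\delta(t)\le v+t$;*
2. *$\delta(t)^2\le v^2+2t\psi(t)$, and $\delta(t)^2\le t\psi(t)$ if $v=0$;*
3. *$t\langle n,y(t)-u\rangle\le\delta(t)\|y(t)-u\|$ for all $u\in K$;*
4. *$\psi(t/\ell)\le3\psi(t)/\ell$ for $t>0$ and $\ell\in(0,1)$.*

*Proof.* The point $y(t)$ minimizes $J_t(u)=\frac12\|u-x\|^2-t\langle n,x-u\rangle$ over $K$. Comparing the minimizers for $t<t'$ gives

$$2t(\psi(t')-\psi(t))\le\delta(t')^2-\delta(t)^2\le2t'(\psi(t')-\psi(t)).$$

Since $\delta(0)=v$, $\psi(0)\ge v$ and $P_K$ is nonexpansive, we obtain (1) and the first part of (2). Lemma 2.1(1) gives

$$t\langle n,y(t)-u\rangle\le\langle x-y(t),y(t)-u\rangle.$$

This proves (3) and, with $u=x$, the second part of (2).

For (4), first let $v=0$ and put $u=x+\ell(y(t/\ell)-x)\in K$. By (2),

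$$-t\psi(t)\le J_t(y(t))\le J_t(u)=\tfrac{\ell^2}{2}\delta(t/\ell)^2-t\ell\psi(t/\ell)\le-\tfrac{t\ell}{2}\psi(t/\ell).$$

Thus $\psi(t/\ell)\le2\psi(t)/\ell$. In general, let $\tilde\psi$ be the function associated with the starting point $P_Kx$. Nonexpansiveness of $I-P_K$ gives $\tilde\psi+v\le\psi\le\tilde\psi+3v$. Hence $\psi(t/\ell)\le2\tilde\psi(t)/\ell+3v\le3\psi(t)/\ell$. $\square$

For a sequence $\gamma_k\ge1$, define

$$\hat\gamma_N=\min_{N/2\le k\le N}\gamma_k,\qquad \varepsilon_N=\frac1N+\frac1{\sqrt{N\hat\gamma_N}}.\tag{2.1}$$

If $\gamma_k\ge k$ for all $k$, then $\varepsilon_N\le3/N$.

**Lemma 2.4.** *Let $X_1,\dots,X_{N+1}$ and $a,e,M,\vartheta$ be positive.*

1. *If $X_{k+1}\le X_k\exp(-a\min\{X_k,\gamma_kX_k^2\})$ for $k\le N$, then $X_{N+1}\le\max\{4/a,\sqrt{2/a}\}\,\varepsilon_N$.*
2. *If $\vartheta X_k\le X_{k+1}\le X_k$ and $X_k-X_{k+1}\le MX_k^{1+e}$ for $k\le N$, then $X_{N+1}^{-e}\le X_1^{-e}+eM\vartheta^{-1-e}N$.*

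*Proof.* (1) The sequence decreases, and each $k$ satisfies $X_{k+1}^{-1}\ge X_k^{-1}+a$ or $X_{k+1}^{-2}\ge X_k^{-2}+2a\gamma_k$. One of these alternatives holds for at least $N/4$ indices in $[N/2,N]$. Therefore $X_{N+1}^{-1}\ge aN/4$ or $X_{N+1}^{-2}\ge aN\hat\gamma_N/2$.

(2) Sum the inequalities $X_{k+1}^{-e}-X_k^{-e}\le e(X_k-X_{k+1})X_{k+1}^{-1-e}\le eM\vartheta^{-1-e}$. $\square$

## 3. Main results

Put $h=q\circ A$ and fix $\nu\in(0,1]$. The following assumptions hold throughout this section.

**(A1)** The function $q$ is convex and differentiable, $\nabla q$ is $\nu$-Hölder on bounded sets, and $h(\bar u)<0$ for some $\bar u\in H_1$.

**(A2)** One of the following holds:

- **(a)** $C=\{c\le0\}$, where $c$ is convex and differentiable, $\nabla c$ is $\nu$-Hölder on bounded sets, and $c(\hat u)<0$ for some $\hat u$. The set $C_k$ is given by (1.2).
- **(b)** $C$ is any closed convex set, $C_k=C$ and $x_1\in C$. In this case we put $c\equiv0$ in all formulas.

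The points $\bar u$ and $\hat u$ need not coincide, so $C$ and $A^{-1}(Q)$ may be tangent.

**Algorithm 3.1.** Choose $\ell\in(0,1)$, $\mu\in(0,\frac14)$, trial stepsizes $\gamma_k\ge1$ and a point $x_1$. Compute $y_k$ and $x_{k+1}$ by (1.4), where $\alpha_k$ is the first of $\gamma_k,\gamma_k\ell,\gamma_k\ell^2,\dots$ that satisfies (1.5).

Once an iterate lies in $S$, the sequence is constant. We therefore consider only indices with $x_k\notin S$.

We first rewrite one iteration. Fix $k$ and let $x=x_k$, $y=y_k$, $w=x_{k+1}$ and $K=C_k$. If $\nabla h(x)\ne0$, define

$$n=\frac{\nabla h(x)}{\|\nabla h(x)\|},\qquad \sigma(u)=\frac{h(x)}{\|\nabla h(x)\|}+\langle n,u-x\rangle,\qquad \lambda=\alpha_k\frac{\|\nabla h(x)\|^2}{\|\nabla q(Ax)\|^2}.$$

The formula for the projection onto $Q_k$ gives

$$\alpha_kF_k(u)=\tfrac\lambda2\sigma(u)_+^2,\qquad \alpha_k\nabla F_k(u)=\lambda\sigma(u)_+n.\tag{3.1}$$

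We use the following quantities, adding the subscript $k$ when needed:

$$\begin{gathered}
s=\sigma(x)_+,\quad s_1=\sigma(y)_+,\quad s_2=\sigma(w)_+,\quad v=\operatorname{dist}(x,K),\\
d_1=\|y-x\|,\quad d_2=\|w-y\|,\quad L=d_1+d_2,\\
\rho=s+v,\quad \Delta=s-s_1+2v,\quad D=\operatorname{dist}(x,S),\quad E=D_k^2-D_{k+1}^2.
\end{gathered}$$

Here $\rho$ measures the linearized infeasibility, and $\Delta$ is a weighted measure of its decrease. Since $S\subset K\cap\{\sigma\le0\}$, we have $\rho\le2D$. We call the iteration *grazing* if $\Delta<\rho/2$.

If $\nabla h(x)=0$, then $h(x)<0$ and $F_k\equiv0$. In that case we set $n=0$, $\sigma\equiv0$ and $\lambda=1$. Then $y=w=P_Kx$, $L=\rho=v$ and $\Delta=2v$, so Lemmas 3.2 and 3.3 below are immediate.

By (3.1), the test (1.5) reads

$$\lambda\max\{|s_1-s|,|s_2-s_1|\}\le\mu L.\tag{3.2}$$

It holds whenever $\lambda\le\mu$, because $\sigma_+$ is $1$-Lipschitz. Hence the backtracking terminates, and

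$$\alpha_k=\gamma_k\quad\text{or}\quad\lambda>\mu\ell.\tag{3.3}$$

The following estimate is essentially that of [16, Theorem 3.3], with the stepsize retained.

**Lemma 3.2.** *For all $z\in S$,*

$$\|w-z\|^2\le\|x-z\|^2-\lambda s^2-(\tfrac12-2\mu)L^2.$$

*Consequently,*

$$\lambda s^2+(\tfrac12-2\mu)L^2\le E\le2DL.\tag{3.4}$$

*Proof.* Put $f=\alpha_kF_k$ and let $(u,u')$ be $(x,y)$ or $(y,w)$. By Lemma 2.1(2),

$$\|u'-z\|^2\le\|u-z\|^2-\|u'-u\|^2-2\langle\nabla f(u),u'-z\rangle.$$

Since $\sigma(z)\le0$, we have $\langle\nabla f(u),u-z\rangle\ge2f(u)$. By (1.5), convexity and $f\ge0$,

$$\langle\nabla f(u),u'-u\rangle\ge\langle\nabla f(u'),u'-u\rangle-\mu L\|u'-u\|\ge-f(u)-\mu L\|u'-u\|.$$

Adding the two steps gives

$$\|w-z\|^2\le\|x-z\|^2-2f(x)-d_1^2-d_2^2+2\mu L^2.$$

The first claim follows from $d_1^2+d_2^2\ge L^2/2$. Taking $z=P_Sx$ gives the left inequality in (3.4). The right one follows from $0\le D_k-D_{k+1}\le L$. $\square$

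The next lemma contains the additional information supplied by the linesearch. Part (2) uses the accepted trial, and part (3) uses the last rejected one.

**Lemma 3.3.**

1. *$s_2\le s_1\le\rho$ and $\Delta\ge v$.*
2. *$L\le\frac83d_1$ and $L\le8\rho$.*
3. *In a grazing iteration, $v<s$, $s_1>s/2$ and $\Delta=\langle n,x-y\rangle+2v$. If in addition $\alpha_k<\gamma_k$, then*

$$L\le\frac{12}{\mu^2\ell^2}\,\lambda\Delta.\tag{3.5}$$

*Proof.* Put $t=\lambda s$ and $t_1=\lambda s_1$. In the notation of Lemma 2.3, $y=y(t)$, and $w=P_K(y-t_1n)$.

(1) We have $\sigma(y)=\sigma(x)+2v-\psi(t)\le s+v$. Thus $s_1\le\rho$ and $\Delta\ge v$. Lemma 2.3(1), applied at $y\in K$, gives $\sigma(w)\le\sigma(y)$.

(2) By nonexpansiveness and (3.2), $d_2\le d_1+|t_1-t|\le d_1+\mu L$. Hence $L\le\frac83d_1$ and $\mu L\le\frac23d_1$.

If $s=0$ or $s_1=0$, then $t\le\mu L$. Thus $d_1\le v+t\le v+\frac23d_1$, and $L\le8v$.

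Now let $s,s_1>0$. If $v=0$, Lemma 2.3(2) gives $d_1^2\le s\lambda(s-s_1)\le\frac23sd_1$, so $L\le2s$. If $y=x-tn$, then $s_1=(1-\lambda)s>0$, so $d_1=\lambda s<s$ and $L\le\frac83s$.

In the remaining case, $K$ is a half-space and $y$ is the projection of $x-tn$ onto its boundary. Let $n_T$ be the component of $n$ parallel to that boundary. Then $d_1\le v+t\|n_T\|$ and $d_2\ge t_1\|n_T\|$. Therefore $d_1\le v+d_2+\mu L$, and

$$\tfrac34L\le v+2d_2.$$

If $s_2=0$, then (3.2) gives $d_2\le t_1\le L/4$, so $L\le4v$. If $s_2>0$, then Lemma 2.3(2) at $y$ and (3.2) give $d_2^2\le t_1(s_1-s_2)\le\rho L/4$. Hence $2d_2\le\rho+L/4$, and $L\le4\rho$.

(3) The inequalities $v\le\Delta<(s+v)/2$ give $v<s$ and $s_1>s/2$. Hence $s_1=\sigma(y)$ and $\Delta=\psi(t)$.

Suppose that $\alpha_k<\gamma_k$, and mark with a bar the quantities of the rejected trial $\bar\lambda=\lambda/\ell>\mu$. Put $\bar\psi=\psi(t/\ell)$. We claim that

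$$\mu\bar d_1\le(1+2\bar\lambda)\bar\psi.\tag{3.6}$$

Since $\bar\psi\ge v$, we have $|\bar s_1-s|\le|\bar\psi-2v|\le\bar\psi$. This proves (3.6) if the first term in (3.2) caused the rejection.

Otherwise $\bar\lambda|\bar s_1-\bar s_2|>\mu(\bar d_1+\bar d_2)$. By Lemma 2.3(1) and (3),

$$0\le\bar s_1-\bar s_2\le\langle n,\bar y-\bar w\rangle\le\frac{\bar d_1\bar d_2}{\bar\lambda s}.$$

Thus $\bar d_1>\mu s$. Using Lemma 2.3(2) and $v^2\le s\bar\psi$, we obtain

$$\mu s\bar d_1\le\bar d_1^2\le v^2+2\bar\lambda s\bar\psi\le s(1+2\bar\lambda)\bar\psi,$$

which again gives (3.6).

Finally, $1+2\bar\lambda\le3\bar\lambda/(2\mu)$, while Lemma 2.3 gives $d_1\le\bar d_1$ and $\bar\psi\le3\Delta/\ell$. Together with (3.6) and $L\le\frac83d_1$, these prove (3.5). $\square$

We now use smoothness. By Lemmas 3.2 and 3.3, all $x_k$ and $y_k$ lie in the closed ball $B$ with centre $P_Sx_1$ and radius $17D_1$. Choose $\beta>0$ and $0<g\le G$ such that on $B$:

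- $\nabla c$ and $\nabla h$ are $\nu$-Hölder with constant $\beta$;
- $\|\nabla c\|$, $\|\nabla h\|$ and $\|\nabla q(A\,\cdot)\|$ are at most $G$;
- $\|\nabla h\|\ge g$ where $h>0$, and $\|\nabla c\|\ge g$ where $c>0$;
- $\operatorname{dist}(\cdot,C)\le c_+/g$ in case (A2)(a).

The last two properties follow from strict feasibility. If $c(u)>0$, then $\|\nabla c(u)\|\ge|c(\hat u)|/\|u-\hat u\|$. Moreover, the segment $[u,\hat u]$ meets $C$ within distance $c(u)\|u-\hat u\|/|c(\hat u)|$ of $u$. The gradient bound for $h$ is obtained in the same way.

In the rest of this section, $\lesssim$ and $\gtrsim$ hide positive constants depending only on $\mu,\ell,\nu,\beta,g,G$ and $D_1$. In particular, they do not depend on $\{\gamma_k\}$. By (3.3), whenever $s>0$,

$$\lambda\gtrsim1,\qquad\text{and}\qquad\lambda\ge\gamma_kg^2/G^2\ \text{ if }\alpha_k=\gamma_k.\tag{3.7}$$

Define

$$\Psi_k=h(x_k)_++\frac{3G}{g}c(x_k)_+,\qquad\theta_k=\frac{\Psi_k}{D_k}.$$

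Since $h(x)_+=\|\nabla h(x)\|s$ and $c(x)_+=\|\nabla c(x)\|v$, we have $r(x_k)\le\Psi_k$ and $\rho_k\lesssim\Psi_k\lesssim\rho_k$.

By (3.4), (3.7) and $L\ge v$, we also have $\rho_k^2\lesssim E_k$. Hence $\Psi_k\to0$. Weak lower semicontinuity, weak closedness of $C$ and Lemma 2.2 show that $\{x_k\}$ converges weakly to some $x^*\in S$. Under (1.6), the convergence is strong and $\|x_k-x^*\|\le2D_k$.

**Lemma 3.4.** *With $\beta'=(1+3G/g)\beta$, we have*

$$\Psi_{k+1}\le\Psi_k-\tfrac g2\Delta+\beta'L^{1+\nu},\tag{3.8}$$

$$\rho L^2\lesssim\Delta E,\qquad\Delta\gtrsim\rho\min\{\rho/D,\ \gamma_k\rho^2/D^2\}.\tag{3.9}$$

*Consequently, there are $a_0,b_0>0$, depending only on $\mu,\ell,\nu,\beta,g,G,D_1$, such that*

$$\Psi_{k+1}\le\Psi_k\exp\left(-a_0\min\{\theta_k,\gamma_k\theta_k^2\}+b_0\Psi_k^{2\nu-2}(D_k^2-D_{k+1}^2)\right).\tag{3.10}$$

*Proof.* Hölder continuity of the gradients, $y,w\in K$ and $s_2\le s_1$ give

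$$c(y)_+,\ c(w)_+\le\beta L^{1+\nu},\qquad h(w)_+\le\|\nabla h(x)\|s_1+\beta L^{1+\nu}.\tag{3.11}$$

Furthermore,

$$\Psi_k-\|\nabla h(x)\|s_1\ge\|\nabla h(x)\|(s-s_1)+3Gv\ge\|\nabla h(x)\|\Delta+Gv\ge\tfrac g2\Delta.$$

The last step uses $\|\nabla h(x)\|\ge g$ if $s>0$, and $\Delta\le2v$ if $s=0$. This proves (3.8).

If the iteration is not grazing, (3.9) follows from $\Delta\ge\rho/2$, $L^2\lesssim E$ and $\rho\le2D$.

Suppose that it is grazing. Then $\rho<2s$ and $v^2\le s\Delta$. Lemmas 2.3(2) and 3.3, together with (3.7) and (3.4), give

$$\rho L^2\lesssim s(v^2+2\lambda s\Delta)\lesssim\lambda s^2\Delta\le\Delta E.$$

If $\alpha_k<\gamma_k$, then (3.4) and (3.5) give $\lambda s^2\le2DL\lesssim D\lambda\Delta$. Hence $\Delta\gtrsim\rho^2/D$. If $\alpha_k=\gamma_k$, then

$$\Delta\gtrsim\frac{\rho L^2}{E}\ge\frac{\rho E}{4D^2}\ge\frac{\rho\lambda s^2}{4D^2}\gtrsim\frac{\gamma_k\rho^3}{D^2}.$$

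This proves (3.9).

Finally, $L^{1+\nu}\le(8\rho)^\nu L\lesssim(\Delta\rho^{2\nu-1}E)^{1/2}$. The arithmetic–geometric mean inequality gives

$$\beta'L^{1+\nu}\le\tfrac g4\Delta+b_0\Psi_k^{2\nu-1}E.$$

Insert this into (3.8), and use (3.9) and $1+t\le\exp t$. $\square$

Inequality (3.10) contains $\theta_k$ to the first power, whereas the usual analysis produces $\theta_k^2$. The residual may increase, but the decrease of $D_k$ controls any increase.

**Theorem 3.5.** *Assume (A1) and (A2) with $\nu=1$, and let $\{x_k\}$ be generated by Algorithm 3.1.*

1. *For every $N$, $r(x_{N+1})\lesssim\varepsilon_N$.*
2. *If (1.6) holds with $\tau=1$, then*

$$r(x_{N+1})\lesssim\exp\Big(-a_0\sum_{k=1}^N\min\{1/\kappa,\gamma_k/\kappa^2\}\Big).$$

*In particular, let $\gamma_k\ge k$. Then $r(x_N)=O(1/N)$. In case (2), $O(\kappa\log(1/\epsilon))$ iterations give $r(x_N)\le\epsilon$, with a constant independent of $\kappa$.*

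*Proof.* Put $V_k=\Psi_k\exp(b_0D_k^2)\ge r(x_k)$. By (3.10),

$$V_{k+1}\le V_k\exp(-a_0\min\{\theta_k,\gamma_k\theta_k^2\}).$$

The numbers $X_k=V_k\exp(-b_0D_1^2)/D_1$ satisfy $X_k\le\theta_k$, so Lemma 2.4(1) gives (1). In case (2), we have $\theta_k\ge1/\kappa$ and $V_1\lesssim1$. If $\gamma_k\ge k$, the sum in (2) is at least $(N-\kappa)/\kappa$. $\square$

**Theorem 3.6.** *Assume (A1), (A2) and (1.6), where $\tau\in(0,1)$ and $\nu+\tau\ge1$. Then the iterates of Algorithm 3.1 converge strongly to some $x^*\in S$, and*

$$\|x_{N+1}-x^*\|\le M\varepsilon_N^{\tau/(1-\tau)}.$$

*Here $M$ depends only on $\kappa,\tau,\mu,\ell,\nu,\beta,g,G,D_1$. In particular, the error is $O(N^{-\tau/(1-\tau)})$ if $\gamma_k\ge k$.*

*Proof.* We may assume that $x_{N+1}\notin S$. Since $\Psi_k\lesssim1$, there is a constant $\Lambda>0$ with

$$b_0\Psi_k^{2\nu-2}D_k^2\le b_0\kappa^2\Psi_k^{2(\nu+\tau-1)}\le\Lambda.$$

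The last term in the exponent of (3.10) is therefore at most

$$\Lambda(1-D_{k+1}^2/D_k^2)\le2\Lambda\log(D_k/D_{k+1}).$$

Put $W_k=\big(\Psi_k(D_k/\kappa)^{2\Lambda}\big)^{1/(1+2\Lambda\tau)}$. Then

$$W_{k+1}\le W_k\exp\Big(-\frac{a_0}{1+2\Lambda\tau}\min\{\theta_k,\gamma_k\theta_k^2\}\Big).$$

By (1.6), $(D_k/\kappa)^{1/\tau}\le W_k\le\Psi_k$ and $X_k:=W_k^{1-\tau}/\kappa\le\theta_k$. Thus Lemma 2.4(1) applies to $X_k$ with $a=a_0(1-\tau)/(1+2\Lambda\tau)$. The conclusion follows from $\|x_{N+1}-x^*\|\le2D_{N+1}\le2\kappa W_{N+1}^\tau$. $\square$

For $\nu+\tau<1$ we also need to compare consecutive iterations. In the next two proofs, primes on $n,\lambda,s,s_1,L,\Delta$ refer to iteration $k-1$.

**Lemma 3.7.** *If iterations $k-1$ and $k$ are grazing, then*

$$\Delta\lesssim\frac{L'L}{\lambda's'}+L^{1+\nu}+(L')^{1+\nu}.$$

*Proof.* Let $u=P_Cy_k\in C_{k-1}$. By (3.11) and the choice of $g$,

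$$\|u-y_k\|\lesssim L^{1+\nu},\qquad\|x_k-u\|\lesssim L,\qquad v\lesssim(L')^{1+\nu}.$$

Also, $\|n-n'\|\le2\beta(L')^\nu/g$. Since $x_k=P_{C_{k-1}}(y_{k-1}-\lambda's_1'n')$ and $s_1'>s'/2$, Lemma 2.3(3) gives

$$\langle n',x_k-u\rangle\le\frac{2L'}{\lambda's'}\|x_k-u\|.$$

Insert these estimates into

$$\Delta=\langle n,x_k-y_k\rangle+2v\le\langle n',x_k-u\rangle+\|u-y_k\|+\|n-n'\|L+2v,$$

and use $(L')^\nu L\le L^{1+\nu}+(L')^{1+\nu}$. $\square$

**Theorem 3.8.** *Assume (A1) and (A2), and run Algorithm 3.1 with $\gamma_k\ge k$.*

1. *We have $\min_{k\le N}r(x_k)=O\big((\log N/N)^{1/(2-\nu)}\big)$.*
2. *If (1.6) holds and $\nu+\tau<1$, then $\|x_N-x^*\|=O\big((\log N/N)^{\tau/(2-\nu-2\tau)}\big)$.*

*Proof.* We may assume that no iterate lies in $S$. Let $\epsilon>0$ be small, and let $I$ be an interval of indices, beginning at $j$, on which $\Psi_k\ge\epsilon$. We first prove that

$$|I|=O\big((\epsilon^{-\nu}+D_j^2\epsilon^{\nu-2})\log(1/\epsilon)\big),\tag{3.12}$$

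uniformly in $I$ and $\epsilon$.

Fix a sufficiently small $\omega\in(0,\frac12]$. The constants in $\lesssim$ will not depend on $\omega$, but those in $O(\cdot)$ may. Recall that $\rho_k\to0$ and that $\rho_k\gtrsim\epsilon$ on $I$. After discarding $O(\epsilon^{-\nu})$ initial indices, we may assume that on $I$

$$\rho_k^\nu\le\omega,\qquad\gamma_kg^2/G^2\ge\rho_k^{-\nu}.$$

We divide the indices into three classes.

*Long indices.* Call $k$ long if its iteration is grazing and $\lambda\ge\omega\rho^{-\nu}$. Then $E\ge\lambda s^2\ge\omega\rho^{2-\nu}/4$. Since $\sum_{k\in I}E_k\le D_j^2$, there are $O(D_j^2\epsilon^{\nu-2})$ long indices.

Every other index satisfies

$$L\lesssim\omega\rho^{-\nu}\Delta,\qquad\text{and hence}\qquad L^{1+\nu}\lesssim\omega\Delta.\tag{3.13}$$

Indeed, a nongrazing iteration has $L\le8\rho\le16\Delta$. A grazing iteration that is not long has $\alpha_k<\gamma_k$ by (3.7), so (3.5) applies. For small $\omega$, it follows from (3.8) that

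$$\Psi_{k+1}\le\Psi_k-\tfrac g4\Delta\quad\text{whenever $k$ is not long}.\tag{3.14}$$

*Descent indices.* Call $k$ a descent index if it is not long and $\Delta\ge\rho^{1+\nu}$. Put $U_k=\Psi_k^{-\nu}$ and recall that $(1+t)^{-\nu}\ge1-\nu t$ for $t>-1$.

By (3.14), each descent index increases $U_k$ by at least a fixed positive amount, and only long indices can decrease it. By (3.8) and $L\le8\rho$, each such decrease is bounded by a constant. Since $0<U_k\le\epsilon^{-\nu}$ on $I$, there are $O(\epsilon^{-\nu}+D_j^2\epsilon^{\nu-2})$ descent indices.

*Idle indices.* Call the remaining indices idle. They satisfy $\Delta<\rho^{1+\nu}\le\rho/2$, so their iterations are grazing. If $k-1$ and $k$ are both idle, then (3.5), (3.13) and (3.14) give

$$L'/\lambda'\lesssim\Delta',\qquad L\lesssim\omega\rho,\qquad\rho\lesssim\Psi_k\le\Psi_{k-1}\lesssim s'.$$

Lemma 3.7 and (3.13) now yield $\Delta\lesssim\omega(\Delta+\Delta')$. For small $\omega$, this implies $\Delta\le\Delta'/2$.

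On the other hand, (3.9) shows that $\epsilon^3\lesssim\Delta\le1$ at idle indices. Thus each run of idle indices has length $O(\log(1/\epsilon))$. Different runs are separated by long or descent indices, and (3.12) follows.

For (1), take $I=\{1,\dots,N\}$ and $\epsilon=\min_{k\le N}\Psi_k$. Then $N=O(\epsilon^{\nu-2}\log(1/\epsilon))$, which gives the claim.

For (2), put $e=(2-\nu-2\tau)/\tau$ and note that $e>\nu/\tau$. Apply (3.12) to

$$I_i=\{k:2^{-i-1}<D_k\le2^{-i}\},\qquad\epsilon=(2^{-i-1}/\kappa)^{1/\tau}.$$

For large $i$, this gives $|I_i|=O(i2^{ie})$. Summation yields $N=O(D_N^{-e}\log(1/D_N))$, and hence $D_N=O((\log N/N)^{1/e})$. $\square$

**Remark 3.9.** For Algorithm 1.2 with fixed $\gamma\ge1$, we have $\varepsilon_N=1/N+1/\sqrt{\gamma N}$. Theorems 3.5(1) and 3.6 therefore give the accelerated rates for all $N\le\gamma$, with constants independent of $\gamma$.

**Remark 3.10.** Since $\lambda\le\alpha_k\|A\|^2$ when $\nabla h(x_k)\neq0$, the choice $\gamma_k=k$ requires $O(\log k)$ trials at iteration $k$. By (3.1), each trial needs two projections onto $C_k$ and no further application of $A$ or $A^*$.

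## 4. Examples

We test the theorems on problems for which the iteration can be computed exactly. We use an epigraph and a half-space, a configuration similar to that in [2]. Let $H_1=H_2=\mathbb R^m\times\mathbb R$, $A=I$, and

$$c(u,z)=z,\qquad q(u,z)=f(u)-z,$$

where $f$ is convex and differentiable. Each constraint is strictly feasible, and $C_k=C$.

Suppose that $x_k=(u,0)$, $f(u)>0$ and $p=\|\nabla f(u)\|>0$. For a trial stepsize $\alpha$, put

$$\eta=p/\sqrt{1+p^2},\qquad\chi=\alpha\eta^2.$$

Here $\lambda=\alpha$ and $s=f(u)/\sqrt{1+p^2}$. Each projection resets the last coordinate to zero, so $d_1=\alpha s\eta$ and $\sigma(y)=(1-\chi)s$.

If $\chi\ge1$, then $s_1=d_2=0$ and (3.2) fails. If $\chi<1$, then $s_2=(1-\chi)^2s$ and $L=(2-\chi)\alpha s\eta$. Thus the test accepts exactly when

$$\alpha\le\alpha^*(u):=\frac{2\mu}{\eta(1+\mu\eta)}.\tag{4.1}$$

The next iterate is $(u-L\nabla f(u)/p,0)$, where

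$$L=\chi(2-\chi)\frac{f(u)}p\le\min\Big\{\frac{f(u)}p,\ 4\mu f(u),\ 2\alpha pf(u)\Big\}.\tag{4.2}$$

In the same way, (1.3) moves by $\chi f(u)/p$. Algorithm 1.1 accepts exactly when $\alpha\le\mu/\eta$, and it moves by $\chi(1-\chi)f(u)/p$.

**Example 4.1** (a small angle). Let $m=1$, $f(u)=pu$ and $u_1=1$, with $p>0$ small. Then $D_k=u_k$, and (1.6) holds with $\tau=1$ and $\kappa=1/p$. The contraction factors are as follows.

| Method | $u_{k+1}/u_k$ | Restriction |
|---|---|---|
| (1.3) | $1-\chi$ | $\chi<2\eta^2$ |
| Algorithm 1.1 | $1-\chi+\chi^2$ | $\chi\le\mu\eta$ |
| Algorithm 3.1 | $(1-\chi)^2$ | $\chi\le2\mu\eta/(1+\mu\eta)$ |

Since $\eta\sim1/\kappa$, the linear dependence on $\kappa$ in Theorem 3.5 is sharp. Method (1.3) needs at least a multiple of $\kappa^2$ iterations to halve the error.

Now run Algorithms 1.1 and 1.2 with the same $\mu$, the same $\gamma\ge2\mu/\eta$ and $\ell=\frac12$. Let $\tilde\alpha$ be the stepsize accepted by Algorithm 1.1. By (4.1), Algorithm 1.2 accepts $2\tilde\alpha$, unless $\tilde\alpha$ lies in the narrow interval $(\mu/(\eta(1+\mu\eta)),\mu/\eta]$.

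Outside that interval, the logarithms of the two contraction factors have ratio $4+O(1/\kappa)$. One factor of two comes from the second step and the other from the sum in (1.5). This comparison is at equal $\mu$; Algorithm 1.1 also admits larger values of $\mu$.

**Example 4.2** (tangential contact). Let $m=1$, $f(u)=|u|^{1/\tau}$ and $u_1>0$, where $\tau\in(0,1)$. Then $S=\{0\}$, (1.6) holds with $\kappa=1$, and we may take $\nu=\min\{1,1/\tau-1\}\ge1-\tau$. By (4.2),

$$u_{k+1}\ge(1-\tau)u_k,\qquad u_k-u_{k+1}\le\min\Big\{4\mu u_k^{1/\tau},\ \frac{2\alpha_k}{\tau}u_k^{2/\tau-1}\Big\}.$$

Apply Lemma 2.4(2) with $e=(1-\tau)/\tau$ and with $e=2(1-\tau)/\tau$. There is $m_0>0$, independent of the trial stepsizes, such that

$$u_{N+1}\ge m_0N^{-\tau/(1-\tau)},\qquad\text{and}\qquad u_{N+1}\ge m_0(\gamma N)^{-\tau/(2-2\tau)}\ \text{ if }\gamma_k\equiv\gamma\ge1.$$

Thus both terms of $\varepsilon_N$ are needed in Theorem 3.6. Also, $r(x_{N+1})\ge m_0^{1/\tau}N^{-1/(1-\tau)}$. Taking $\tau$ small shows that the exponent $1$ in Theorem 3.5 cannot be increased.

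For small $u_1$, the same calculation gives a lower bound of order $N^{-\tau/(2-2\tau)}$ for (1.3) with any bounded stepsizes, and for Algorithm 1.1. This includes the stepsizes of [13], which are less than $2$ when $A=I$.

The exponent in Theorem 3.6 is also attained with $\nu=1$ for every $\tau\in(0,1)$. Use (A2)(b) with $C=\{(u,z):z\ge|u|^{1/\tau}\}$ and $q(u,z)=z$, and start from a small nonzero boundary point of $C$. All iterates stay on the boundary, so (1.6) holds and $\rho_k\le D_k^{1/\tau}$. Lemma 3.3(2) gives $D_k-D_{k+1}\le8D_k^{1/\tau}$, and Lemma 2.4(2) applies.

**Example 4.3** (below the threshold). Let $\nu+\tau<1$, $m=2$ and

$$f(a,b)=|a|^{1/\tau}+|b|^{1+\nu}.$$

Then (A1) and (A2) hold, and $S=\{0\}$. Moreover, $\|(a,b)\|\le\sqrt2f(a,b)^\tau$ near the origin, which gives (1.6). We construct trial stepsizes $\gamma_k\ge k$ for which the exponent of Theorem 3.8(2) is attained.

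Fix $4\mu\ell<T_1<T_2<4\mu$, and define

$$R=\Big\{(a,b):0<a\le\bar a,\quad\frac{T_2-T_1}{3}\,a^{1/\tau}\le|b|\le a^{1/\tau}\Big\}.$$

All asymptotic estimates below are uniform on $R$ as $\bar a\to0$. On $R$,

$$f=(1+o(1))a^{1/\tau},\qquad\frac{\partial_af}{\|\nabla f\|}=O\big(a^{(1-\nu-\tau)/\tau}\big)=o(1).$$

For small $\bar a$, both stepsizes $\alpha=T_i/(2\eta)$, $i=1,2$, lie in $(\ell\alpha^*,\alpha^*]$. By (4.1), either can be made the accepted stepsize by taking $\gamma_k=\alpha\ell^{-j}\ge k$ for a large integer $j$.

By (4.2), $L=(T_i+o(1))a^{1/\tau}$. With $e=(2-\nu-2\tau)/\tau$, the next point $(\tilde a,\tilde b)$ satisfies

$$0<a-\tilde a=O(a^{1+e}),\qquad|\tilde b|=\big||b|-(T_i+o(1))a^{1/\tau}\big|.$$

For both choices of $i$,

$$|\tilde b|\le(\max\{1-T_1,T_2\}+o(1))a^{1/\tau}\le\tilde a^{1/\tau}.$$

For at least one choice, $|\tilde b|\ge(\frac12(T_2-T_1)-o(1))a^{1/\tau}$. That choice keeps the next point in $R$.

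Start in $R$ and make such a choice at every iteration. Lemma 2.4(2) then gives $m_0>0$ with

$$\|x_N\|\ge m_0N^{-\tau/(2-\nu-2\tau)},\qquad\min_{k\le N}r(x_k)\ge m_0N^{-1/(2-\nu-2\tau)}.$$

Since $2-\nu-2\tau>1-\tau$, the conclusion of Theorem 3.6 can fail whenever $\nu+\tau<1$. Theorem 3.8(2) is sharp up to its logarithm. Taking $\tau$ small shows that the exponent in Theorem 3.8(1) cannot be increased either.

**Remark 4.4.** The second gradient difference in (1.5) is essential to Lemma 3.3(2). In Example 4.1, start instead from a point outside $C$ with $v=s>0$, and take $\alpha=\sqrt{1-\eta^2}/\eta^2$. Then $s_1=s$, so the test of Algorithm 1.1 accepts this stepsize for every $\mu$. However, $d_1/\rho=1/(2\eta)$ is unbounded as $\eta\to0$. The test (1.5) excludes such steps.

## 5. Conclusions

For smooth, separately strictly feasible constraints, the two-step linesearch improves the order of convergence once its trial stepsize grows at least linearly. Under an error bound with exponent $\tau\in(0,1)$, the worst-case exponent over problems satisfying (A1)–(A2) and sequences $\gamma_k\ge k$ is exactly

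$$\frac{\tau}{\max\{1-\tau,\ 2-\nu-2\tau\}}.$$

It exceeds the bounded-stepsize exponent $\tau/(2-2\tau)$ for every $\nu>0$, and it is twice that exponent precisely when $\nu+\tau\ge1$. We do not know whether the logarithm in Theorem 3.8 can be removed.

The assumptions allow an exactly projected $\ell_1$-ball $C$ together with a Euclidean ball $Q$ whose interior meets the range of $A$. They do not cover the experiments in [16], where the $\ell_1$-ball is relaxed and $Q$ is a single point.

## References

1. G. Araújo, R. Arefidamghani, R. Behling, Y. Bello-Cruz, A. Iusem, L.-R. Santos, Circumcentering approximate reflections for solving the convex feasibility problem, arXiv:2105.00497.
2. R. Arefidamghani, R. Behling, Y. Bello-Cruz, A. N. Iusem, L.-R. Santos, The circumcentered-reflection method achieves better rates than alternating projections, arXiv:2007.14466.
3. H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.
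4. J. M. Borwein, G. Li, M. K. Tam, Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity, arXiv:1510.06823.
5. J. M. Borwein, G. Li, L. Yao, Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets, *SIAM J. Optim.*, **24** (2014), 498–527.
6. C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Probl.*, **18** (2002), 441–453.
7. P. H. Calamai, J. J. Moré, Projected gradient methods for linearly constrained problems, *Math. Program.*, **39** (1987), 93–116.
8. A. Cegielski, S. Reich, R. Zalas, Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators, arXiv:1812.07450.
9. Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algorithms*, **8** (1994), 221–239.
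10. M. Fält, P. Giselsson, Generalized alternating projections on manifolds and convex sets, arXiv:2101.07286.
11. M. Fukushima, A relaxed projection method for variational inequalities, *Math. Program.*, **35** (1986), 58–70.
12. A. Gibali, L. W. Liu, Y. C. Tang, Note on the modified relaxation CQ algorithm for the split feasibility problem, *Optim. Lett.*, **12** (2018), 817–830.
13. G. López, V. Martín-Márquez, F. Wang, H. K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, *Inverse Probl.*, **28** (2012), 085004.
14. Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
15. B. Qu, N. Xiu, A note on the CQ algorithm for the split feasibility problem, *Inverse Probl.*, **21** (2005), 1655–1665.
16. S. Suantai, S. Kesornprom, N. Pholasa, Y. J. Cho, P. Cholamjiak, A relaxed projection method using a new linesearch for the split feasibility problem, *AIMS Math.*, **6** (2021), 2690–2703.
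17. J. Wang, Y. Hu, C. Li, J. C. Yao, Linear convergence of CQ algorithms and applications in gene regulatory network inference, *Inverse Probl.*, **33** (2017), 055017.
18. Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, *Inverse Probl.*, **20** (2004), 1261–1266.
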